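# Size-independent consensus over ring digraphs with bounded gains: the threshold at macro-vertices of size three and its exponential cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how consensus of $N$ double integrators with relative feedback scales over ring digraphs whose main arcs have unit weight and whose macro-vertices carry constant, real, possibly non-identical gains. When the gains and the macro-vertex sizes are bounded, every sufficiently large ring capable of consensus is of one of two types. In the first, the coupling strengths must satisfy $\beta^2/\alpha=\Omega(N^2)$, and the spectral gap is $O(N^{-2})$. In the second, the final velocity can be exponentially larger than the initial velocities, and an exponentially small gain error destroys consensus. The second type is impossible with macro-vertices of size two, with identical macro-vertices, or with nonnegative gains. It occurs with macro-vertices of size three: for every multiple $N\ge6$ of three, we construct gains in $(-2,35)$ for which zero is a simple Laplacian eigenvalue and all other eigenvalues lie in $[1/80,37]$. These rings reach consensus for all $\alpha,\beta>0$, with a stability margin independent of $N$. Macro-vertices of size two attain a constant gap only with exponentially large gains.

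**Index Terms:** Consensus, formation, ring digraphs, signed Laplacians, scalability.

## I. INTRODUCTION

Rings are attractive topologies for swarms of aerial vehicles because they need no leader and each vehicle senses at most two others. The basic example is cyclic pursuit [2], which also admits heterogeneous gains [3]. Adding some reverse arcs to the pursuit cycle divides it into bidirectional segments called macro-vertices.

Agaev and Chebotarev [4] expressed the characteristic polynomial of an unweighted ring digraph through a product over its macro-vertices. They proved that the spectrum is never entirely real once three or more reverse arcs are missing. Algebraic curves containing the spectra for identical macro-vertices were obtained in [5]. Sufficient conditions for a signed digraph to have a real spectrum were given in [6], but they exclude rings of the kind studied here.

For double integrators, absolute velocity damping yields consensus conditions that do not depend on the size of the ring [7]. With relative measurements alone, fixed coupling strengths fail on large uniform directed rings. Tegling, Bamieh and Sandberg [8], extending earlier ring results cited in their paper, traced this failure to complex eigenvalues that approach the origin. On paths with a leader, asymmetric weights give a size-independent stability margin [9]. Herman et al. [10] showed that this comes with exponential growth of an $H_\infty$ norm.

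Dennisselvan, Kumar and Mukherjee [1] placed one real gain $k$ on the reverse arcs of $m$ identical macro-vertices of size two. They proved that consensus is attainable exactly when $k>-2+\sqrt2\cos(\pi/m)$, and used $k$ to influence the final velocity of a quadrotor swarm. They proposed non-identical macro-vertices of larger size as a topic for further study.

We determine how much this extension can improve the dependence on the swarm size. For bounded gains and bounded macro-vertices, Theorem 2 shows that the $N^2$ scaling of the single-gain design can be improved only at the price of exponential sensitivity. The trade-off resembles that of [10], but it concerns leaderless signed rings and excludes every intermediate scaling. Theorem 3 shows that any improvement in order needs all three of larger macro-vertices, non-identical macro-vertices and negative gains. Theorem 4 shows that size three already gives a real spectrum and a constant gap. Theorem 5 shows that size two needs exponentially large gains to achieve a constant gap.

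*Notation:* We write $\iota=\sqrt{-1}$, and $\mathbb 1$ for a vector of ones. The maximum norm and its induced matrix norm are both denoted by $\|\cdot\|_\infty$. Zeros and eigenvalues are counted with multiplicity unless stated otherwise.

## II. PRELIMINARIES

Let $N\ge3$ agents be indexed modulo $N$. Divide $1,\dots,N$ into $m\ge2$ consecutive blocks, the *macro-vertices*.

**Definition 1.** In a *weighted ring digraph*, or *ring*, agent $i$ chases agent $i-1$ with weight $1$ and agent $i+1$ with gain $k_i\in\mathbb R$. The gain is $k_i=0$ whenever $i$ is the last agent of a macro-vertex. The Laplacian is given by
$$(\mathcal Lx)_i=(x_i-x_{i-1})+k_i(x_i-x_{i+1}).\tag{1}$$
An *$(n,K)$-ring* has macro-vertices of size at most $n$ and gains $|k_i|\le K$. Two macro-vertices are *identical* if they have the same size and the same sequence of gains.

The network of [1] is the case of identical macro-vertices of size two. Let $\lambda_1=0,\lambda_2,\dots,\lambda_N$ be the eigenvalues of $\mathcal L$.

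**Definition 2.** A ring is *admissible* if $\operatorname{Re}\lambda_i>0$ for all $i\ge2$. Its *gap* and *coupling threshold* are
$$\gamma=\min_{i\ge2}\operatorname{Re}\lambda_i,\qquad \kappa=\max_{i\ge2}\frac{(\operatorname{Im}\lambda_i)^2}{|\lambda_i|^2\operatorname{Re}\lambda_i}.$$

We use the standard second-order consensus criterion in its scalar form, which does not involve the signs of the weights.

**Theorem 1** ([11]). *Let $\alpha,\beta>0$ and $\lambda\in\mathbb C$. Both zeros of $s^2+\beta\lambda s+\alpha\lambda$ have negative real part if and only if $\operatorname{Re}\lambda>0$ and $\beta^2/\alpha>(\operatorname{Im}\lambda)^2/(|\lambda|^2\operatorname{Re}\lambda)$.*

## III. PROBLEM FORMULATION

As in [1], each horizontal coordinate of a quadrotor is approximated by a double integrator. With coupling strengths $\alpha,\beta>0$, the closed loop is
$$\dot p=v,\qquad \dot v=-\alpha\mathcal Lp-\beta\mathcal Lv.\tag{2}$$
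Consensus means that all differences $p_i-p_j$ and $v_i-v_j$ tend to zero from every initial state. Modulo $\mathbb 1$, the dynamics have characteristic polynomial $\prod_{i\ge2}(s^2+\beta\lambda_is+\alpha\lambda_i)$. By Theorem 1, consensus holds exactly when the ring is admissible and $\beta^2/\alpha>\kappa$.

In that case the velocities converge to a common value $v_f$. Define the *velocity amplification*
$$\Gamma=\max\{|v_f|:\|v(0)\|_\infty\le1\}.$$
Lemma 1 shows that it does not depend on $\alpha$ or $\beta$.

**Problem.** Determine how small $\kappa$ and how large $\gamma$ can be for $(n,K)$-rings as $N\to\infty$. Find the least $n$ that permits size-independent performance, and the resulting cost in amplification and gain accuracy.

## IV. MAIN RESULTS

We first prove the lower bounds and then construct rings that realize the one alternative they leave open.

### A. A dichotomy for double integrators

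Let $M_j$ be the diagonal block of $\mathcal L$ belonging to macro-vertex $j$, and put
$$\chi_j(s)=\det(sI+M_j),\qquad P=\prod_{j=1}^m\chi_j,\qquad Q(s)=\det(sI+\mathcal L).$$
Define $w_1=1$, $w_{i+1}=1+k_iw_i$ and $\sigma=\sum_{i=1}^N w_i$. Thus $w_i=1$ at the first agent of every macro-vertex. For $n\ge2$ and $K\ge1$, let $B=n^2K^{n-1}\ge4$. The identity $Q=P-1$ below is the weighted form of [4, Theorem 4].

**Lemma 1.** *For every ring, $\chi_j(0)=1$ and*
$$Q=P-1,\qquad \sigma=P'(0)=\prod_{i\ge2}\lambda_i.\tag{3}$$
*For an admissible ring, $\sigma>0$ and $\Gamma=\sum_i|w_i|/\sigma$. For an $(n,K)$-ring, $|w_i|\le B$, $|\lambda_i|\le B$, and every zero $z$ of $P$ satisfies $1/B\le|z|\le B$.*

*Proof.* In the permutation expansion of $Q$, the only nonzero term that uses an arc between macro-vertices is the full main cycle. It contributes $(-1)^{N-1}(-1)^N=-1$, so $Q=P-1$.

By (1), $M_j=UD$, where $D$ is unit lower bidiagonal with subdiagonal entries $-1$, and $U$ is unit upper bidiagonal with superdiagonal entries $-k_i$. Hence $\chi_j(0)=1$. The lower triangle of $D^{-1}$ consists of ones, and the column sums of $U^{-1}$ are the $w_i$. Thus $\chi_j'(0)=\operatorname{tr}(D^{-1}U^{-1})$ is the sum of the $w_i$ over macro-vertex $j$. This gives (3).

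Next,
$$(w^T\mathcal L)_i=(w_i-k_{i-1}w_{i-1})-(w_{i+1}-k_iw_i)=0.$$
Therefore $w^Tv$ is conserved, and $v_f=w^Tv(0)/\sigma$ under consensus. For an admissible ring, $\sigma>0$ follows from (3) by pairing conjugate eigenvalues.

The remaining bounds follow from $|w_i|\le nK^{n-1}$, from $\|M_j^{-1}\|_\infty\le n\cdot nK^{n-1}$, and from $\|M_j\|_\infty\le\|\mathcal L\|_\infty\le2+2K\le B$. ∎

**Theorem 2.** *Fix $n\ge2$ and $K\ge1$. There are $c,C,N_0>0$, depending only on $n$ and $K$, such that every admissible $(n,K)$-ring with $N\ge N_0$ is of exactly one of the following types.*

- **Slow:** *$\kappa\ge cN^2$, $\gamma\le C/N^2$ and $\Gamma\le C$.*
- **Fragile:** *$\Gamma\ge e^{cN}$, and admissibility can be destroyed by changing each gain of one macro-vertex by at most $e^{-cN}$.*

*Proof.* The bounds on $\Gamma$ make the two types exclusive for large $N$. We begin with two estimates.

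For $0<t\le1$, every eigenvalue satisfies $|2t+\lambda_i|^2\ge|t+\lambda_i|^2+3t^2$ and $|t+\lambda_i|\le5B/4$. Hence
$$\frac{|2t+\lambda_i|^2}{|t+\lambda_i|^2}\ge1+1.92\,\frac{t^2}{B^2}\ge e^{t^2/B^2}.$$
With $\eta=N/B^2$, this gives
$$Q(2t)\ge Q(t)\,e^{\eta t^2/2}.\tag{4}$$

On $|s|\le1/(2B)$, define $f(s)=\sum_z\log(1-s/z)$, where the sum runs over the zeros of $P$. Then $e^f=P$. The logarithmic series gives a real number $b$ such that
$$|f(s)-\sigma s|\le NB^2|s|^2,\qquad |f(s)-\sigma s-bs^2|\le NB^3|s|^3.\tag{5}$$
Set $\rho=1/(100B^5)$, so that $NB^3\rho=\eta/100$. The value $Q(\rho)$ decides the type.

*Case 1: $Q(\rho)\ge1$.* We claim that, for large $N$,
$$\sigma>\eta\rho/100=N/(10^4B^7).\tag{6}$$
Suppose not. By (4), $f(2\rho)\ge\log Q(2\rho)\ge\eta\rho^2/2$. Then (5) gives
$$4b\rho^2\ge(0.5-0.02-0.08)\eta\rho^2,$$
so $b\ge\eta/10$.

For large $N$, choose $\tau\in2\pi\mathbb Z$ with $b\rho^2/4\le\tau\le b\rho^2$. Put $s_0=\sqrt{\tau/b}\,e^{\iota\pi/4}$, so that $\rho/2\le|s_0|\le\rho$. On the circle $|s-s_0|=|s_0|/2$,
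$$|bs^2-\iota\tau|=b|s-s_0||s+s_0|\ge0.075\,\eta|s_0|^2,$$
whereas
$$|f(s)-bs^2|\le\sigma|s|+NB^3|s|^3\le(0.03+0.03375)\,\eta|s_0|^2.$$
By Rouché's theorem, $f(s)=\iota\tau$ somewhere inside the circle, and there $Q(s)=0$. The disc lies in the open right half-plane, which contradicts admissibility. This proves (6).

It follows that $\Gamma\le NB/\sigma\le10^4B^8$. Now put $s_1=2\pi\iota/\sigma$. On $|s-s_1|=|s_1|/2$ we have $|\sigma s-2\pi\iota|=\pi$, while
$$|f(s)-\sigma s|\le9\pi^2NB^2/\sigma^2=O(1/N).$$
Rouché's theorem gives a point $s$ inside this circle with $f(s)=2\pi\iota$. By (5), it satisfies $|s-s_1|\le9\pi^2NB^2/\sigma^3=O(N^{-2})$.

Thus $\lambda=-s$ is an eigenvalue with $\operatorname{Re}\lambda=O(N^{-2})$ and $|\operatorname{Im}\lambda|\ge\pi/\sigma\ge\pi/(NB)$. For large $N$ it has $(\operatorname{Im}\lambda)^2/|\lambda|^2\ge1/2$, so the ring is slow.

*Case 2: $Q(\rho)<1$.* Admissibility makes all coefficients of $Q$ nonnegative. Hence (4) gives
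$$|Q(s)|\le Q(\rho/2)\le\varepsilon:=e^{-N\rho^2/(8B^2)}\qquad(|s|\le\rho/2).\tag{7}$$
In particular $\sigma\le2\varepsilon/\rho$, so $\Gamma\ge1/\sigma$ is exponentially large.

For large $N$ we have $\sigma<1$. Some macro-vertex then has size $d+1\ge2$, since otherwise $\sigma=N$. By the recursion for $w$, the quantity $\sigma$ is affine in each of the $d$ gains of this macro-vertex, and their full product has coefficient $1$.

Perturb these gains by $\pm\delta$, and average over the sign patterns whose product is $-1$. The product of the signs over any nonempty proper subset averages to zero. The average perturbed value of $\sigma$ is therefore $\sigma-\delta^d$. With $\delta=\sigma^{1/d}\le\sigma^{1/(n-1)}$, some pattern makes the perturbed value nonpositive. That ring is not admissible, by Lemma 1, so the original ring is fragile. ∎

**Remark 1.** No intermediate scaling exists. For fixed $n$ and $K$, even $\kappa=o(N^2)$ or $N^2\gamma\to\infty$ forces exponential amplification and exponential gain accuracy.

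The next result identifies what a ring needs in order to avoid being slow.

**Theorem 3.** *The constants in Theorem 2 can be chosen so that every fragile $(n,K)$-ring with $N\ge N_0$ has*

*(a) a macro-vertex of size at least three;*

*(b) at least $cN$ pairwise non-identical macro-vertices;*

*(c) at least $cN$ negative gains.*

*Proof.* A fragile ring falls under Case 2, so (7) holds.

(a) Suppose all sizes are at most two. Each $\chi_j$ is $s+1$ or $s^2+(2+k)s+1$, so $P(s)=s^NP(1/s)$. Let $e_l$ be the elementary symmetric functions of $\lambda_2,\dots,\lambda_N$. Comparing coefficients in $P=1+Q$ gives
$$e_1=e_{N-1}=\sigma,\qquad e_2=e_{N-2}.\tag{8}$$
These are the coefficients of $s$ and $s^2$ in $Q$, so both are $O(\varepsilon)$. Let $\Lambda=\max_i|\lambda_i|>0$. Since all real parts are nonnegative,
$$\Lambda^2\le\sum_i|\lambda_i|^2=2\sum_i(\operatorname{Re}\lambda_i)^2-\sum_i\lambda_i^2\le e_1^2+2e_2.$$
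Thus $\Lambda\le1/2$ for large $N$. Applying (8) once more,
$$\Lambda^2\le e_{N-1}^2+2e_{N-2}\le\Lambda^{2N-2}+2(N-1)\Lambda^{N-2}\le2N\Lambda^{N-2}.$$
This implies $1\le2N\,2^{4-N}$, which is false for $N\ge9$.

(b) We use a power-sum argument of Turán's type [12]. Let $h_t=\sum_z z^{-t}$, summed over all zeros of $P$, so that $f=-\sum_{t\ge1}h_ts^t/t$. By (7), $|f|=|\log(1+Q)|\le2\varepsilon$ on $|s|\le\rho/2$. Cauchy's estimate gives $|h_t|\le2t\varepsilon(2/\rho)^t$.

Let $z_1,\dots,z_q$ be the distinct zeros of $P$, and write $\prod_{l=1}^q(1-z_ly)=1+\sum_{t=1}^qa_ty^t$. This polynomial vanishes at $y=1/z$ for every zero $z$. Summing over all $N$ zeros gives $N=-\sum_ta_th_t$. Since $\sum_t|a_t|\le(1+B)^q$ and $q\le N$,
$$1\le2\varepsilon\,\big(2(1+B)/\rho\big)^q.$$
Hence $q=\Omega(N)$. Identical macro-vertices have the same polynomial, of degree at most $n$, so at least $q/n$ are pairwise non-identical.

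(c) In a macro-vertex without negative gains, every $w_i$ is at least $1$. If the ring has $\nu$ negative gains, then $1>\sigma\ge N-n\nu(1+B)$. ∎

### B. Construction with macro-vertices of size three

We now show that size three is enough.

**Theorem 4.** *Let $m\ge2$, and prescribe any $\lambda_2,\dots,\lambda_{2m}\in[1/80,1/40]$. There is a ring with $m$ macro-vertices of size three, each with first gain in $(12,35)$ and second gain in $(-2,0)$, whose spectrum consists of $0$, the prescribed numbers, and $m$ distinct numbers in $(15,37)$. In particular, $\kappa=0$ and $\gamma\ge1/80$.*

By Lemma 1, the task is to make $1+Q$ a product of monic cubics with constant term $1$. Each complex pair of zeros $z,\bar z$ must therefore be matched with a real zero at exactly $-|z|^{-2}$. We obtain all these matches at once as a fixed point.

*Proof.* Put $S(s)=s\prod_{i=2}^{2m}(s+\lambda_i)$ and
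$$\mathcal K=\Big\{r\in[16,36]^m:\ \prod_jr_j=25^m\Big\}.$$
In logarithmic coordinates, $\mathcal K$ is nonempty, compact and convex.

*Step 1: A polynomial identity.* For $r\in\mathcal K$, let $R(s)=\prod_j(s+r_j)$. Since $R$ and $S$ are coprime, there are unique real polynomials $X,Y$ with $\deg X<2m$, $\deg Y<m$ and $XR-YS=1$. Their coefficients solve a nonsingular linear system, so they depend continuously on $r$. The monic polynomials $Z=S+X$ and $T=R+Y$ satisfy
$$ZR=1+ST.\tag{9}$$

We have $1/(SR)=X/S-Y/R$. For $|s|\le1/4$, Cauchy's formula gives
$$-\frac{Y(s)}{R(s)}=\frac1{2\pi\iota}\oint_{|\zeta|=8}\frac{d\zeta}{S(\zeta)R(\zeta)(\zeta-s)}.$$
The term $X/S$ contributes nothing, because its integrand has no poles outside the circle and is $O(\zeta^{-2})$ at infinity. On the circle, $|SR|\ge(7.975^2\cdot8)^m\ge500^m$. Consequently
$$|T(s)/R(s)-1|<0.01\qquad(|s|\le1/4).\tag{10}$$

*Step 2: The fixed point.* Write $R(s)=25^m\prod_j(1+s/r_j)$. By (10),
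$$|ST|\ge0.99\Big[\big(\tfrac9{40}\big)^2\cdot25\cdot\tfrac{63}{64}\Big]^m\ge0.99\,(1.24)^m>1\qquad(|s|=\tfrac14),$$
$$|ST|\le1.01\Big[\big(\tfrac{23}{120}\big)^2\cdot25\cdot\tfrac{97}{96}\Big]^m\le1.01\,(0.93)^m<1\qquad(|s|\le\tfrac16).$$
The polynomial $ST$ has exactly $2m$ zeros in $|s|<1/4$. By Rouché's theorem and (9), all $2m$ zeros of $Z$ lie in the annulus $1/6<|s|<1/4$. None is real, because $S$ and $T$ are positive at the real points of this annulus.

List the zeros as $z_j,\bar z_j$, with $\operatorname{Im}z_j>0$ and $|z_1|\ge\dots\ge|z_m|$. Define
$$\Phi(r)=(|z_1|^{-2},\dots,|z_m|^{-2})\in(16,36)^m.$$
The ordered moduli of the zeros of a monic polynomial are continuous in its coefficients, so $\Phi$ is continuous. Setting $s=0$ in (9) gives $\prod_j|z_j|^{-2}=R(0)=25^m$. Thus $\Phi$ maps $\mathcal K$ into itself, and Brouwer's theorem provides a fixed point. From now on, $r_j=|z_j|^{-2}$.

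*Step 3: The gains.* We have
$$(s+r_j)(s-z_j)(s-\bar z_j)=s^3+a_js^2+b_js+1,$$
where $a_j=r_j-2\operatorname{Re}z_j\in(15.5,36.5)$ and $b_j=|z_j|^2-2r_j\operatorname{Re}z_j\in(-12,12.1)$. The second range uses $r_j|z_j|=\sqrt{r_j}<6$.

A macro-vertex of size three with gains $\xi-1$ and $\xi'-1$ has polynomial
$$s^3+(1+\xi+\xi')s^2+(2+\xi\xi')s+1.$$
We therefore take $\xi,\xi'$ to be the zeros of $t^2-(a_j-1)t+(b_j-2)$. This quadratic is positive at $t=-1$ and $t=36$, and negative at $t=1$ and $t=13$. So we can take $\xi\in(13,36)$ and $\xi'\in(-1,1)$, which gives the stated gain ranges.

The resulting ring has $P=ZR$ and, by (3) and (9), $Q=ST$. It remains to locate the zeros of $T$.

*Step 4: Separation of the $r_j$.* On the curve at distance $1$ from $[-36,-16]$, we have $|P|\ge14.75^{2m}>1$. By Rouché's theorem, $T=\prod_j(s+\mu_j)$ with every $\mu_j$ within distance $1$ of $[16,36]$.

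On the half-annulus $H=\{1/6\le|s|\le1/4,\ \operatorname{Im}s\ge0\}$, consider
$$\Psi(s)=\frac{sQ'(s)}{Q(s)}=\sum_{i=1}^{2m}\frac s{s+\lambda_i}+\sum_{j=1}^m\frac s{s+\mu_j}.$$
We claim that on $H$,
$$|\Psi(s)-2m|\le0.4m,\qquad \operatorname{Im}\Psi(s)\ge0.24\,m\operatorname{Im}s.\tag{11}$$
The first bound follows from $\lambda_i/|s+\lambda_i|\le3/17$ and $|s/(s+\mu_j)|\le1/59$. For the second, each of the $2m-1\ge3m/2$ prescribed eigenvalues contributes
$$\frac{\lambda_i\operatorname{Im}s}{|s+\lambda_i|^2}\ge\frac{20}{121}\operatorname{Im}s.$$
The sum over $j$ is real for real $s$. Its derivative $\sum_j\mu_j/(s+\mu_j)^2$ has positive real part on $|s|\le1/4$, since $\mu_j$ and $s+\mu_j$ have arguments in $(-0.1,0.1)$. Its imaginary part is therefore nonnegative on $H$, which proves (11).

In particular $Q'\ne0$ on $H$, so the $z_j$ are distinct. Let $G(\zeta)$ be a branch of $\log Q(e^\zeta)$ on the rectangle $\log H$, so that $G'(\zeta)=\Psi(e^\zeta)$. Put $\zeta_j=\log z_j$. Since $Q(z_j)=-1$, we have $G(\zeta_j)=(2d_j+1)\pi\iota$ with $d_j\in\mathbb Z$. For $j\ne l$,
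$$2\pi\iota(d_j-d_l)=(\zeta_j-\zeta_l)A,$$
where $A$ is the mean of $G'$ on the segment from $\zeta_l$ to $\zeta_j$.

By (11), $A$ lies in the disc with diameter $[1.6m,2.4m]$. Hence $d=|d_j-d_l|\ge1$, and
$$\ell:=|\operatorname{Im}(\zeta_j-\zeta_l)|=2\pi d\operatorname{Re}(1/A)\ge\frac{2\pi d}{2.4m}.$$
The mean of the sine function over a subinterval of $[0,\pi]$ of length $\ell$ is at least $2\sin^2(\ell/2)/\ell\ge2\ell/\pi^2$. The second bound in (11) thus gives $\operatorname{Im}A\ge0.04m\cdot2\ell/\pi^2\ge d/(15\pi)$. Therefore
$$|\operatorname{Re}(\zeta_j-\zeta_l)|=\frac{2\pi d\operatorname{Im}A}{|A|^2}\ge\frac{d^2}{43.2\,m^2}.$$
Since $r_j=e^{-2\operatorname{Re}\zeta_j}\ge16$, we conclude that
$$|r_j-r_l|\ge32\,|\operatorname{Re}(\zeta_j-\zeta_l)|\ge\frac{(d_j-d_l)^2}{2m^2}.\tag{12}$$

*Step 5: Reality of the spectrum.* The integers $d_j$ are distinct. By (12), $r_1<\dots<r_m$, and any $q+1$ of these numbers span an interval of length at least $q^2/(2m^2)$.

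For $1\le j<m$, let $t_j=(r_j+r_{j+1})/2$. Among the distances from $t_j$ to $r_1,\dots,r_m$, the smallest is at least $1/(4m^2)$, and the $(q+1)$-st smallest is at least $q^2/(4m^2)$. Using $m!\ge(m/e)^m$,
$$|P(-t_j)|\ge15.75^{2m}\,\frac{((m-1)!)^2}{(4m^2)^m}\ge\frac1{m^2}\Big(\frac{248}{4e^2}\Big)^m>\frac{8^m}{m^2}>1.$$
The bound $|P(-t_j)|>1$ also holds for $t_0=15$ and $t_m=37$.

Since $Z>0$ on the real axis, $P(-t_j)$ has sign $(-1)^j$ for $0\le j\le m$. The same is then true of $Q(-t_j)=P(-t_j)-1$. Hence $Q$ has $m$ distinct zeros in $(-37,-15)$, and these are the zeros of $T$. ∎

**Remark 2.** The orders are optimal. Every admissible $(n,K)$-ring has $\gamma^{N-1}\le\sigma\le NB$, so $\gamma\le1+o(1)$. For large $m$, the rings of Theorem 4 are fragile and have $\sigma\ge80^{-N}$. Hence $\Gamma=e^{\Theta(N)}$, which matches the lower bound in Theorem 2.

**Remark 3.** The gains in Theorem 4 are uniformly bounded, but they depend on $m$. The threshold of three is specific to the model of [1], in which the main arcs have unit weight.

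### C. Gains needed with macro-vertices of size two

We next remove the bound on the gains and compare the two sizes directly.

**Theorem 5.** *Fix $0<\gamma_0\le1$. For all sufficiently large $N$, every admissible ring with macro-vertices of size at most two and $\gamma\ge\gamma_0$ has a gain $k_i\ge\exp(\gamma_0^2N/60)$.*

*Proof.* By (8), $\sigma=\operatorname{tr}\mathcal L=N+\sum_ik_i$. It therefore suffices to prove that $\log\sigma>\gamma_0^2N/50$. Suppose otherwise, and note that $\sigma\ge(N-1)\gamma_0\ge1$.

The inequality of arithmetic and geometric means gives, for large $N$,
$$A:=\sum_{i\ge2}\frac1{\lambda_i}\ge\gamma_0\sum_{i\ge2}|\lambda_i|^{-2}\ge\gamma_0(N-1)\sigma^{-2/(N-1)}\ge0.9\gamma_0N.$$
For $|s|\le\gamma_0/2$, put $g(s)=\sum_{i\ge2}\log(1+s/\lambda_i)$. Then $Q(s)=\sigma se^{g(s)}$ and $|g(s)-As|\le A|s|^2/\gamma_0$.

Choose $\tau\in[\gamma_0/10,\gamma_0/9]$ such that $A\tau$ is an odd multiple of $\pi$. On the circle $|s-\iota\tau|=\tau/2$, we have $|As-\iota A\tau|=A\tau/2$ and $|g(s)-As|\le A\tau/4$. For large $N$, we also have
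$$|\log\sigma+\log s|\le0.02\gamma_0^2N+O(1)<0.0225\gamma_0^2N\le A\tau/4.$$
By Rouché's theorem, $\log\sigma+\log s+g(s)=\iota A\tau$ at some point inside the circle. There $Q(s)=-1$, so $P$ has a non-real zero of modulus less than $1$. This is impossible, since the zeros of $s+1$ and of $s^2+(2+k)s+1$ are real or have modulus $1$. ∎

### D. Application to a swarm of quadrotors

For a desired formation with offsets $p^*$, replace $p$ in (2) by $p-p^*$. The preceding theorems then apply to each horizontal coordinate.

**Corollary 1.** *Fix $\alpha,\beta>0$ in the double-integrator model.*

*(a) Fix $n$ and $K$. For all sufficiently large $N$, consensus fails on every $(n,K)$-ring whose macro-vertices all have size at most two, or are all identical, or carry only nonnegative gains.*

*(b) On every ring of Theorem 4, the formation and a common velocity are attained from every initial state. All poles of the disagreement dynamics have real part at most $-\min\{\beta/160,\ \alpha/\beta\}$.*

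*Proof.* In (a), an admissible ring is slow by Theorem 3, so $\kappa>\beta^2/\alpha$ for large $N$.

For (b), consider $s^2+\beta\lambda s+\alpha\lambda$ with $\lambda\ge1/80$. If its zeros are non-real, they have real part $-\beta\lambda/2$. If they are real, they are negative and satisfy $1/|s_1|+1/|s_2|=\beta/\alpha$, so both have modulus greater than $\alpha/\beta$. ∎

**Remark 4.** Part (b) concerns asymptotic decay. By Remark 2, the worst-case velocities grow exponentially with $N$, so the construction is not a flight design for a large swarm. Theorem 2 shows that no other size-independent design with bounded gains and bounded macro-vertices avoids this growth.

## V. ILLUSTRATIVE EXAMPLES

The following exact examples use $N=2m$ agents in macro-vertices of size two.

**Example 1.** The choice $k=0$ in [1] gives the eigenvalues $1-e^{2\pi\iota l/N}$. Hence
$$\kappa=\tfrac12\cot^2(\pi/N),\qquad \gamma=2\sin^2(\pi/N),\qquad \Gamma=1.$$
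The single-gain family therefore attains the best possible orders among slow rings.

**Example 2.** Give macro-vertex $j$ the gain $-2-2\cos((2j-1)\pi/N)$. Then $P=1+s^N$ and $Q=s^N$, so $\mathcal L$ is nilpotent. Thus size two can make $Q$ exponentially small near the origin, as in (7), with no eigenvalue of negative real part. Theorem 3(a) shows that it cannot do so while admissible.

**Example 3.** Take $k_1=2^N$ and set all other gains to zero. With $y=1+s$,
$$Q(s)/s=2^Ny^{N-2}+\sum_{l=0}^{N-1}y^l.$$
On $|y|=1/2$, the first term has modulus $4$ and the sum has modulus less than $2$. By Rouché's theorem, $N-2$ eigenvalues satisfy $|\lambda-1|<1/2$. Since the trace is $N+2^N$, the remaining nonzero eigenvalue also has real part greater than $1/2$. Hence $\gamma>1/2$, and the exponential order in Theorem 5 is sharp.

## VI. CONCLUSION

This work studied double integrators over ring digraphs with unit main arcs, bounded gains and bounded macro-vertices. Every large admissible ring either needs $\beta^2/\alpha$ of order at least $N^2$ or is exponentially fragile. The single-gain family of [1] is therefore optimal in order among designs that avoid exponential fragility. Non-identical signed macro-vertices of size three give a real spectrum and a size-independent gap with gains below $35$ in magnitude, whereas size two needs exponential gains for a constant gap. The largest size-independent gap attainable with a given macro-vertex size remains open.
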